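# Quantized Compressed Sensing Beyond Gaussian Codebooks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kipnis, Reeves and Eldar gave two upper bounds on the mean-squared error attainable from a rate-limited description of noisy linear measurements, for an i.i.d. signal and a right-orthogonally invariant sensing matrix. In the same setting, we show that for every non-Gaussian prior both distortions can be attained at a strictly smaller rate, with an explicit saving.**

**We then add three assumptions: a regularity condition on the prior, which Bernoulli–Gaussian signals satisfy; a gap between zero and the nonzero spectrum; and replica symmetry of the unquantized problem, which we verify under scalar conditions. Under these assumptions we determine the excess distortion at high rate exactly, including its constant, for matrices of full or deficient rank. We also improve the estimate-and-compress bound at every rate. Finally, we prove a single-letter converse at every rate, provided that a full-rank enhancement of the problem is replica symmetric.**

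## I. Introduction

A signal $\mathbf x\in\mathbb R^n$ is observed through

$$\mathbf y=\mathbf H\mathbf x+\mathbf w, \tag{1}$$

where $\mathbf H$ is a random sensing matrix and $\mathbf w$ is standard Gaussian noise. An encoder describes $\mathbf y$ using $nR$ nats, and a decoder estimates $\mathbf x$. Both know $\mathbf H$. We study the smallest rate $R(D)$ at which mean-squared error (MSE) $D$ is attainable as $n\to\infty$.

Two kinds of single-letter upper bound are available. Kipnis, Reeves and Eldar [1] encode the measurements with Gaussian codebooks, and Kipnis and Reeves [3] give a general Gaussian approximation for the error of random spherical codes. Kipnis, Reeves, Eldar and Goldsmith [2] instead encode the posterior mean with an i.i.d. codebook.

Less is known about converses. The one in [1] requires a Gaussian signal, and the one in [2] concerns a decoder that does not know $\mathbf H$. Leinonen et al. [4] obtain a finite-dimensional bound by revealing the support of the signal.

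Our starting point is that a good description of $\mathbf y$ is statistically dependent on the singular vectors of $\mathbf H$, and that a codebook can exploit this dependence. The contributions are as follows.

- *Improving the bounds of [1].* Both of their distortions are attained at a strictly smaller rate whenever the prior is not Gaussian (Theorem 1).
- *Improving the bound of [2].* Under the additional assumptions A4–A6 below (regular prior, spectral gap, replica symmetry), we improve it strictly unless the spectrum is a point mass (Theorem 2).
- *A converse at every rate.* It holds whenever a full-rank enhancement of the problem satisfies A4–A6, and it contains the Gaussian converse of [1] (Theorem 3).
- *The exact high-rate limit.* Under A4–A6, the optimal distortion is
$$M+(1+o(1))\,\rho\, e^{2(\Gamma-R)/\rho},\qquad R\to\infty,$$
where $M$ is the minimum MSE (MMSE), $\rho$ is the mass of the nonzero spectrum, and $\Gamma$ has a single-letter formula (Theorem 4).

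Several tools come from earlier work. The converse combines the Wyner–Ziv bound for sources with memory [6] with channel enhancement [7]. Local linearization at high rate follows Linder and Zamir [8]. We construct the posterior mean by the stationary form of vector approximate message passing (VAMP) [9] used by Li, Fan, Sen and Wu [11]. Free-probability evaluations of the Jacobian of mean-field equations appear in [21]. The main proofs are in the Appendix.

## II. Problem Formulation and Related Work

### A. Problem assumptions

We fix a sequence of problems in which $\mathbf H$ has $(\delta+o(1))n$ rows, and write $\mathbf\Lambda=\mathbf H^T\mathbf H$. Logarithms are natural. The standing assumptions are those of [1].

**A1** The entries of $\mathbf x$ are i.i.d. copies of $X\sim P_X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

**A2** $\mathbf H$ is right-orthogonally invariant and independent of $(\mathbf x,\mathbf w)$.

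**A3** The empirical spectral distribution of $\mathbf\Lambda$ converges almost surely to $\mu\ne\delta_0$, and $\|\mathbf\Lambda\|\le\lambda_{\max}$.

We take $\lambda_{\max}$ to be a constant. For i.i.d. Gaussian matrices this discards an event of exponentially small probability, which affects none of the limits below.

### B. Reconstruction from quantized measurements

A rate-$R$ code maps $(\mathbf y,\mathbf H)$ to one of at most $e^{nR}$ indices, and maps the index and $\mathbf H$ to an estimate $\hat{\mathbf x}$.

*Definition 1:* $R(D)$ is the infimum of the rates at which there are codes with $\limsup_n n^{-1}\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\le D$. Likewise, $D(R)$ is the infimum of the distortions attainable at rate $R$.

For a map $T$, let $\mathcal M_T$ be the limit superior of the normalized MMSE when $\mathbf H$ is replaced by $T(\mathbf\Lambda)^{1/2}$. Theorems 1 and 2 of [1] state that rate $R$ suffices for distortion $\mathcal M_T$, for two choices of $T$. The compress-and-estimate (CE) map is

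$$T(\lambda)=\frac{1-e^{-2R/\delta}}{1+(\bar\lambda\sigma^2/\delta)e^{-2R/\delta}}\,\lambda,\qquad \bar\lambda=\int\lambda\,d\mu . \tag{2}$$

The linear compress-and-estimate (LCE) map is

$$T(\lambda)=\frac{\lambda\,[k(\lambda)-\theta]^+}{k(\lambda)+\theta\lambda\sigma^2},\qquad k(\lambda)=\frac{\lambda\sigma^4}{1+\lambda\sigma^2},\qquad R=\frac12\int\log^+\frac{k}{\theta}\,d\mu. \tag{3}$$

Throughout, $Z$ is an independent standard Gaussian variable. We write $I_X(s)$ and $M_X(s)$ for the mutual information and MMSE of the channel $X\mapsto X+Z/\sqrt s$.

## III. Achievability using Reweighted Gaussian Codebooks

### A. The coding scheme

We change the distribution of the codewords.

- *Codebook:* Start from the Gaussian codeword distribution. Reweight it in favor of codewords whose linear reconstruction has the histogram of $X$ plus Gaussian noise.
- *Encoding:* Select a codeword by rejection sampling, so that it behaves like a noisy linear transform of $\mathbf y$.
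- *Signal estimation:* Apply the Bayes estimator of that degraded model.

*Theorem 1 (Improved CE and LCE):* Assume A1–A3. Let $R>0$, let $T$ be given by (2) or (3), and put

$$s_T=\Big(\int\frac{d\mu(\lambda)}{T(\lambda)+\sigma^{-2}}\Big)^{-1}-\sigma^{-2}>0 .$$

Then

$$R(\mathcal M_T)\le R-\Big[\tfrac12\log(1+\sigma^2s_T)-I_X(s_T)\Big]. \tag{4}$$

The term in brackets is strictly positive unless $P_X$ is Gaussian.

### B. Discussion

Neither bound of [1] gives the optimal rate for a non-Gaussian signal, at any positive rate. The saving in (4) stays bounded away from zero as $R\to\infty$. Its price is that the encoder must know $P_X$ and $\mathbf H$, whereas the encoders of [1] use only the variance of the signal and, for CE, the average power of the matrix.

## IV. Single-Letter Formulas

Let $v_s(r)=\operatorname{Var}(X\mid X+Z/\sqrt s=r)$. The remaining results use two regularity assumptions.

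**A4** For each $s>0$, the function $v_s$ is bounded, is bounded away from zero, and has a bounded derivative.

**A5** $\mu((0,2\lambda_0))=0$ for some $\lambda_0>0$. We put $\rho=1-\mu(\{0\})$.

Assumption A4 holds for every finite mixture of Gaussians and atoms with at least one nondegenerate Gaussian component. Indeed, as $r\to\pm\infty$, one component of largest variance dominates the posterior exponentially fast. This covers the Bernoulli–Gaussian prior of [1]. Priors of bounded support are excluded.

Define

$$G(g)=\int\frac{d\mu(\lambda)}{\lambda+g},\qquad g(u)=\frac1{M_X(u)}-u,\qquad F(u)=\frac1{G(g(u))}-g(u).$$

Here $g(u)\ge\sigma^{-2}$, and $F$ is the nondecreasing state evolution map of VAMP [9]. A fixed point $s=F(s)$ is *stable* if $F'(s)\le1$. Given such an $s$, set $M=M_X(s)$ and $g=g(s)$, so that $G(g)=M=1/(s+g)$. Set also

$$\kappa(\lambda)=\frac{\lambda}{sM(\lambda+g)},\qquad \Phi=I_X(s)+\frac12\int\log\big(M(\lambda+g)\big)\,d\mu .$$

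Then $\int\kappa\,d\mu=1$, and $\Phi$ is the replica-symmetric mutual information.

**A6** There is a stable fixed point $s$ such that $n^{-1}I(\mathbf x;\mathbf y|\mathbf H)\to\Phi$, and $n^{-1}\mathrm{mmse}(\mathbf x|\mathbf y,\mathbf H,W)\to M$ for every side information $W$ with $I(\mathbf x;W|\mathbf y,\mathbf H)=o(n)$.

This assumption concerns only the unquantized problem. It can be checked by scalar computations in the following cases.

*Proposition 1:* Under A1–A5, each of the following conditions implies A6.

(i) The smallest fixed point $s(\epsilon)$ for the spectrum shifted by $\epsilon$ is continuous in $\epsilon\in[0,\infty)$. This holds in particular if every shift has a unique fixed point. In this case $s=s(0)$.

(ii) The entries of $\mathbf H$ are i.i.d. $\mathcal N(0,\gamma/n)$, $\mathbb EX^4<\infty$, the law of $\sqrt\gamma X$ has the single-crossing property of [12], and

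$$\Psi(\delta,z)=I_X\Big(\frac{\delta\gamma}{1+\gamma z}\Big)+\frac\delta2\Big[\log(1+\gamma z)-\frac{\gamma z}{1+\gamma z}\Big]$$

has a unique minimizer $z=M$. In this case $s=\delta\gamma/(1+\gamma M)$.

The formulas below involve the scalar random variables

$$r=X+Z/\sqrt s,\qquad m=\eta(r)=\mathbb E[X|r],\qquad v=v_s(r),\qquad \zeta=s(r-m).$$

The variable $-\zeta$ is the score of $r$, and $J:=\mathbb E\zeta^2=sgM$. Let $R_m$ be the quadratic rate-distortion function of $m$. In this notation, the bound of [2] is $R(D)\le R_m(D-M)$.

### A. Bounds at every rate

*Theorem 2 (Achievability):* Assume A1–A6. Let $U$ be the output of any channel with input $m$ such that $I(m;U)<\infty$. Put

$$\tau=\frac{\mathbb E\big[\mathbb E[\zeta|U]^2\big]}{J},\qquad c_U=\mathbb E\big[(m-\mathbb E[m|U])\,\zeta\big],$$

$$D_U=M+\mathbb E(m-\mathbb E[m|U])^2-\frac{\tau c_U^2}{J}\int\frac{(\kappa-1)^2}{1-\tau+\tau\kappa}\,d\mu .$$

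Then

$$R(D_U)\le I(m;U)+\frac12\int\log(1-\tau+\tau\kappa)\,d\mu. \tag{5}$$

In particular, if $\mu$ is not a point mass, then $R(D)<R_m(D-M)$ for all $M<D<\sigma^2$.

The bounds of [1] degrade the spectrum. Our converse enhances it.

*Theorem 3 (Converse):* Assume A1–A4. Let $T$ be continuous, with $T(\lambda)\ge\lambda$ and with $0$ outside the support of the push-forward $T\mu$. Suppose that A6 holds for the sensing matrix $T(\mathbf\Lambda)^{1/2}$, and mark the scalar quantities of that problem by a subscript $T$. Then, for $D>M_T$,

$$R(D)\ge R_{m_T}(D-M_T)+\frac12\int\log\kappa_T\;d(T\mu). \tag{6}$$

If A1–A6 hold and $\rho=1$, we may take $T$ to be the identity. The spectral term of (6) is then that of (5) with $\tau=1$.

### B. The high-rate limit

Put $d=1/v-s$. For $\varepsilon\ge0$, with $0\log0=0$, define

$$\ell(\varepsilon)=\inf_{t>0}\big\{\mathbb E\log(d^2+\varepsilon+t)-\rho\log t\big\}+\rho\log\rho+(1-\rho)\log(1-\rho).$$

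Since $v_s$ is analytic and $\mathbb Ev<1/s$, we have $d\neq0$ almost surely. Hence $\ell(0)$ is finite, and $\ell(\varepsilon)\downarrow\ell(0)$ as $\varepsilon\downarrow 0$. If $\rho=1$, then $\ell\equiv0$.

*Theorem 4 (Exact high-rate limit):* Assume A1–A6, and let

$$\Gamma=I_X(s)+\mathbb E\log v+\frac12\int_{\lambda>0}\log\lambda\,d\mu-\frac12\int\log\big(M(\lambda+g)\big)\,d\mu+\frac{\ell(0)}2 . \tag{7}$$

Then, as $\Delta\downarrow0$,

$$R(M+\Delta)=R_*(\Delta)+o(1),\qquad R_*(\Delta):=\Gamma-\frac\rho2\log\frac\Delta\rho .$$

Equivalently, $\lim_{R\to\infty}e^{2R/\rho}\,(D(R)-M)=\rho\, e^{2\Gamma/\rho}$.

Since $\eta'=sv$, the differential entropy of $m$ is $h(m)=I_X(s)+\frac12\log(2\pi es)+\mathbb E\log v$. Thus (7) can also be written as

$$\Gamma=h(m)-\frac12\log(2\pi e)+\frac12\int_{\lambda>0}\log\kappa\,d\mu-\frac{1-\rho}2\log J+\frac{\ell(0)}2. \tag{8}$$

The Shannon lower bound gives $R_m(\Delta)\ge h(m)-\frac12\log(2\pi e\Delta)$. So when $\rho<1$, the rate of [2] exceeds the optimum by an unbounded amount as $\Delta\downarrow0$.

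### C. Gaussian Input Signal

For a Gaussian prior, $F$ is constant and Proposition 1(i) applies. Take $T(\lambda)=\max(\lambda,\lambda_\theta)$ in Theorem 3, where $k(\lambda_\theta)=\theta$. Then $m_T$ is Gaussian with variance $\int\max(k,\theta)\,d\mu$, and $\kappa_T$ is proportional to $k$.

At the LCE distortion $D=\sigma^2-\int[k-\theta]^+d\mu$ we have $D-M_T=\theta$. The right side of (6) becomes $\frac12\int\log^+(k/\theta)\,d\mu$. This recovers Theorem 3 of [1], and shows that (6) is tight at every rate in this case.

### D. IID Gaussian Sensing Matrix

Assume A4, $\delta\ne1$, and the conditions of Proposition 1(ii). The Marchenko–Pastur law satisfies

$$\int\log\big(M(\lambda+g)\big)d\mu=\delta\log(1+\gamma M)-sM,\qquad \int_{\lambda>0}\log\lambda\,d\mu=\int_{|1-\delta|}^{\max(1,\delta)}\log(\gamma t)\,dt. \tag{9}$$

In the undersampled case $\delta<1$, Theorem 4 therefore holds with $\rho=\delta$ and

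$$2\Gamma=2I_X(s)+\delta\log s+sM-\delta+\inf_{t>0}\Big\{\mathbb E\log\big((1-sv)^2+tv^2\big)-\delta\log t\Big\}.$$

For $\delta>1$, put $q=\delta-sM\in(\delta-1,\delta)$. By (9),

$$-\int\log\kappa\,d\mu=(\delta-1)\log\frac{\delta-1}q+q-(\delta-1)\le1-(\delta-1)\log\frac\delta{\delta-1}\le\frac1\delta .$$

Theorems 2 and 3 then locate the whole curve within a gap that does not depend on the prior or on the signal-to-noise ratio:

$$R_m(D-M)-\frac1{2\delta}\le R(D)<R_m(D-M),\qquad M<D<\sigma^2 .$$

## V. Conclusion

Adapting the codebook jointly to the prior and to the singular vectors of the sensing matrix strictly improves the bounds of [1] for every non-Gaussian signal. Under A4–A6, the same idea is asymptotically optimal at high rate. The exact value of $R(D)$ at intermediate rates remains open in general. We have not proved A6 beyond the cases of Proposition 1, and our codes have exponential complexity.

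## Appendix: Proofs

The statistic $\mathbf H^T\mathbf y$ is sufficient, and the rest of $(\mathbf y,\mathbf H)$ beyond $\mathbf\Lambda$ acts only as randomization. We may therefore work with

$$\mathbf y=\mathbf\Lambda^{1/2}\mathbf x+\mathbf w\in\mathbb R^n,\qquad \mathbf\Lambda=\mathbf O^T\operatorname{diag}(\lambda_i)\,\mathbf O,$$

where $\mathbf O$ is Haar distributed and independent of the eigenvalues. Scalar functions act on vectors coordinatewise. The vectors $\mathbf z,\mathbf z'$ are independent standard Gaussians, $K$ denotes constants, and "w.h.p." means with probability tending to one.

### A. Three tools

Write $\mathcal N(\mathbf f;\mathbf C)$ for the $\mathcal N(0,\mathbf C)$ density at $\mathbf f$, and let $\mathcal N^*(\mathbf f;\mathbf\Sigma)=\sup_{t>0}\mathcal N(\mathbf f;t\mathbf I+\mathbf\Sigma)$.

*Lemma 1:* Let $\mathbf C\succeq0$ be a nonzero function of $\mathbf\Lambda$. The average of $\mathcal N(0,\mathbf C)$ over $\mathbf O$ is a mixture of the laws $\mathcal N(0,t\mathbf I)$, $t>0$. Hence, for fixed $\mathbf f$ and $\mathbf\Sigma\succeq0$ with $\mathbf C+\mathbf\Sigma\succ0$,

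$$\mathbb E_{\mathbf O}\,\mathcal N(\mathbf f;\mathbf C+\mathbf\Sigma)\le\mathcal N^*(\mathbf f;\mathbf\Sigma).$$

*Proof:* Write $\mathbf C=\mathbf O^T\mathbf C'\mathbf O$. The vector $\mathbf O^T\mathbf C'^{1/2}\mathbf z$ is spherically symmetric. Its norm is $\sqrt t\,\|\mathbf z\|$, where $t=\mathbf z^T\mathbf C'\mathbf z/\|\mathbf z\|^2$ is independent of $\|\mathbf z\|$. This proves the first claim. Convolution with $\mathcal N(0,\mathbf\Sigma)$ gives the second. ∎

The next lemma is channel simulation by rejection sampling, as in [19].

*Lemma 2:* Let a description $\mathbf u$ be drawn from a kernel $P$, given $\mathbf\Lambda$ and the encoder's input. Let $q_{\mathbf\Lambda}$ be measures whose expected total mass is at most one. Suppose that $n^{-1}\log(dP/dq_{\mathbf\Lambda})(\mathbf u)\le R$ w.h.p. Then, for every $R'>R$, a random code of rate $R'$ reproduces the joint law of the input, $\mathbf\Lambda$ and $\mathbf u$ up to total variation $o(1)$.

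*Proof:* The mass of $q_{\mathbf\Lambda}$ is at most $n$ w.h.p. Draw $e^{nR'}$ codewords from its normalization $\bar q$, and fix $R''\in(R,R')$. Accept each codeword with probability $\min(1,e^{-nR''}dP/d\bar q)$, and send the first accepted index. We have $dP/d\bar q\le e^{nR''}$ w.h.p. under $P$. So some codeword is accepted w.h.p., and its law, which is proportional to $\min(P,e^{nR''}\bar q)$, is within $o(1)$ of $P$ on average. ∎

Our target vectors have uniformly integrable normalized squared norms, and lie w.h.p. in the ball of radius $2\sigma\sqrt n$. We project all estimates onto that ball. Any limiting distortion attained from $(\mathbf u,\mathbf\Lambda)$, in probability or in mean, is then attained in mean by the code. Fixing a good codebook and selecting the best index removes the randomization.

*Lemma 3 (State evolution, [9], [10]):* Let $\boldsymbol\xi=\mathbf O\mathbf w$, and let $\mathbf p^1$ be an independent i.i.d. Gaussian vector. Define

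$$\mathbf q^t=\mathbf O f_t(\mathbf x,\mathbf p^1,\dots,\mathbf p^t),\qquad \mathbf p^{t+1}=\mathbf O^Th_t(\boldsymbol\lambda,\boldsymbol\xi,\mathbf q^1,\dots,\mathbf q^t).$$

Here $f_t$ is Lipschitz, and $h_t$ is linear in $(\xi,q^1,\dots,q^t)$ with coefficients continuous in $\lambda$. Let $(P^t)_{t\ge2}$ and $(Q^t)_{t\ge1}$ be centered Gaussian sequences, independent of $(X,P^1)$ and of $(\lambda,\xi)$ respectively, with

$$\mathbb EQ^tQ^j=\mathbb Ef_tf_j,\qquad \mathbb EP^{t+1}P^{j+1}=\mathbb Eh_th_j .$$

Suppose that $\mathbb Ef_tP^j=0$ for $2\le j\le t$ and $\mathbb Eh_tQ^j=0$ for $j\le t$. Then the empirical laws of $(\mathbf x,\mathbf p^1,\dots,\mathbf p^t)$ and $(\boldsymbol\lambda,\boldsymbol\xi,\mathbf q^1,\dots,\mathbf q^t)$ converge in probability to the corresponding scalar laws, in the Wasserstein distance $W_2$.

*Proof:* We recall the conditioning argument. Given the past, $\mathbf O$ is Haar distributed subject to finitely many known input–output pairs. By induction and the orthogonality hypothesis, the new input $f_t$ is asymptotically orthogonal to $\mathbf p^2,\dots,\mathbf p^t$.

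Regress $f_t$ on the earlier inputs. Up to $o(\sqrt n)$, the vector $\mathbf q^t$ is the same combination of the earlier $\mathbf q^j$, plus a vector that has the norm of the residual and a uniform direction in a subspace of bounded codimension. The latter is within $o(\sqrt n)$ of an independent i.i.d. Gaussian vector. An input whose residual is $o(\sqrt n)$ is replaced by its regression, which changes later iterates by $o(\sqrt n)$. The step for $\mathbf p^{t+1}$ is symmetric. ∎

For any spectral law other than $\delta_0$ and any $g>0$, put $s=1/G(g)-g$ and $\kappa=\lambda/(sG(g)(\lambda+g))$. Direct substitution gives

$$\int\kappa=1,\qquad \kappa^2\Big(\frac1\lambda+\frac1g\Big)=\frac{\kappa}{sgG(g)},\qquad \int\Big[\frac{(1-\kappa)^2}g+\frac{\kappa^2}\lambda\Big]=\frac1s. \tag{10}$$

The function $\kappa(\lambda)\lambda^{-1/2}$ is extended continuously to $\lambda=0$.

### B. Proof of Theorem 1

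Write $T(\lambda)=\lambda\alpha(\lambda)$ with $\alpha(0)=0$, and let $\mathbf T=T(\mathbf\Lambda)$. Consider the description

$$\mathbf u=\alpha(\mathbf\Lambda)^{1/2}\mathbf y+(\mathbf I-\alpha(\mathbf\Lambda))^{1/2}\mathbf z=\mathbf T^{1/2}\mathbf x+\mathbf w',$$

where $\mathbf w'$ is standard Gaussian. Bayes estimation from $\mathbf u$ has limiting distortion $\mathcal M_T$.

Let $q^0_{\mathbf\Lambda}=\mathcal N(0,\mathbf I+\sigma^2\mathbf T)$. Both $\|\mathbf z\|^2/n$ and $\mathbf u^T(\mathbf I+\sigma^2\mathbf T)^{-1}\mathbf u/n$ tend to one in probability. Hence, w.h.p.,

$$\frac1n\log\frac{dP}{dq^0_{\mathbf\Lambda}}(\mathbf u)=\frac1{2n}\sum_i\log\frac{1+\sigma^2T(\lambda_i)}{1-\alpha(\lambda_i)}+o(1)\le R+o(1).$$

For (3), the inequality holds because the ratio equals $\max(1,k(\lambda_i)/\theta)$. For (2), it follows from Jensen's inequality, since at most $(\delta+o(1))n$ eigenvalues are nonzero.

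Now take $\kappa$ as in (10), for the law $T\mu$ and $g=\sigma^{-2}$. Put $\mathbf r=\kappa(\mathbf T)\mathbf T^{-1/2}\mathbf u$. By one step of Lemma 3 and by (10), the empirical law of $\mathbf r$ converges in $W_2$ to that of $X+Z/\sqrt{s_T}$. Let $p_T$ be the density of this law, and define

$$L=\frac{\prod_ip_T(r_i)}{\mathcal N^*(\mathbf r;0)},\qquad dq_{\mathbf\Lambda}=L\,dq^0_{\mathbf\Lambda}.$$

Under $q^0_{\mathbf\Lambda}$, the vector $\mathbf r$ is centered Gaussian, with a covariance that is a function of $\mathbf\Lambda$. By Lemma 1, its law averaged over $\mathbf O$ has density at most $\mathcal N^*(\cdot\,;0)$. So $q_{\mathbf\Lambda}$ has expected mass at most one.

The function $\log p_T$ is continuous and grows at most quadratically. Under the true law, therefore,

$$\frac1n\log L\to\frac12\log\big(2\pi e(\sigma^2+1/s_T)\big)-h(p_T)=\frac12\log(1+\sigma^2s_T)-I_X(s_T).$$

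Lemma 2 gives (4). The limit vanishes only if $X+Z/\sqrt{s_T}$ is Gaussian, and then $X$ is Gaussian. ∎

### C. A solution of the mean-field equation

In Appendices C–E we assume A1–A5 and fix a stable fixed point $s$. Assumption A6 is not used until Appendix F.

By A4, $\eta$ is a bi-Lipschitz bijection of $\mathbb R$. We regard $\zeta$ and $d$ as functions of $m$. Then $\zeta'=d$, and $d$ is bounded and Lipschitz. If $p$ denotes the density of $m$, then $\log p$ is continuous and grows at most quadratically.

Define the centered variables

$$a=\frac1{M(\lambda+g)}-1,\qquad b=\frac vM-1 .$$

The identity $M_X'(s)=-\mathbb Ev^2$ [14] gives

$$F'(s)=\int a^2d\mu\cdot\mathbb Eb^2\le1. \tag{11}$$

*Lemma 4:* There is a random vector $\mathbf m$, possibly depending on $\mathbf x$, with the following properties.

(a) The empirical law of $(\mathbf x,\mathbf m)$ converges to the law of $(X,m)$, with $\mathbb EW_2^2\to0$.

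(b) $\mathbb E\|\mathbf\Lambda^{1/2}\mathbf y-\mathbf\Lambda\mathbf m-\zeta(\mathbf m)\|^2=o(n)$.

(c) For Lipschitz $f_1,f_2$ and bounded, $\mu$-a.e. continuous $\psi$, in probability,

$$\frac1nf_1(\mathbf m)^T\psi(\mathbf\Lambda)f_2(\mathbf m)\to\int\psi\,\Big[\mathbb Ef_1f_2+\frac{\mathbb E[f_1\zeta]\,\mathbb E[f_2\zeta]}J(\kappa-1)\Big]d\mu .$$

*Proof:* Let $\phi(r)=r-\zeta/J=m-\zeta/g$. Then

$$\mathbb E(\phi-X)^2=1/g,\qquad \phi'=(s/g)\,b,\qquad 1-\kappa=(g/s)\,a .$$

Following [11], iterate

$$\mathbf r^1=\mathbf x+\mathbf z/\sqrt s,\qquad \mathbf r^{t+1}=\phi(\mathbf r^t)+\kappa(\mathbf\Lambda)\big(\mathbf\Lambda^{-1/2}\mathbf y-\phi(\mathbf r^t)\big). \tag{12}$$

Lemma 3 applies with $\mathbf p^t=\mathbf r^t-\mathbf x$, $f_t=\phi(X+P^t)-X$ and $h_t=(1-\kappa)Q^t+\kappa\lambda^{-1/2}\xi$. By (10), each $P^t$ has variance $1/s$.

Let $\chi_t$ be the correlation of $P^t$ and $P^{t+1}$. Then $\chi_1=0$ and $\chi_{t+1}=\Theta(\chi_t)$, where

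$$\Theta(\chi)=s\int\frac{\kappa^2}\lambda d\mu+s\int(1-\kappa)^2d\mu\cdot\mathbb E\big[(\phi(X+P)-X)(\phi(X+P')-X)\big]$$

and $P,P'$ are $\mathcal N(0,1/s)$ with correlation $\chi$. A Hermite expansion given $X$ shows that $\Theta$ is a power series with nonnegative coefficients. Moreover $\Theta(0)>0$, $\Theta(1)=1$, and $\Theta'(1)=\int(1-\kappa)^2d\mu\cdot\mathbb E\phi'^2\le1$ by (11). Thus $\Theta(\chi)>\chi$ on $[0,1)$, and $\chi_t\to1$.

Put $\mathbf m=\eta(\mathbf r^{t+1})$, and let $n\to\infty$ and then $t\to\infty$. Statement (a) follows from Lemma 3. For (b), multiply (12) by $sM(\mathbf\Lambda+g)$. Since $\chi_t\to1$, we may replace $\phi(\mathbf r^t)$ by $\phi(\mathbf r^{t+1})$. Up to a vanishing normalized error this gives

$$(\mathbf\Lambda+g)\zeta(\mathbf m)/g=\mathbf\Lambda^{1/2}\mathbf y-\mathbf\Lambda\big(\mathbf m-\zeta(\mathbf m)/g\big),$$

which is (b).

For (c), by polarization it suffices to treat $f_1=f_2=f$. Let $\beta=\mathbb E[f\zeta]=\mathbb E[(f\circ\eta)'(r)]$, and set

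$$\tilde{\mathbf f}=f(\mathbf m)-\beta\big(\mathbf r^{t+1}-\phi(\mathbf r^t)\big).$$

The partial derivatives of the corresponding scalar function in $P^t$ and $P^{t+1}$ have mean zero. By Gaussian integration by parts, it is an admissible next input in Lemma 3. So the coordinates of $\mathbf Of(\mathbf m)$ have the limiting law of

$$\beta\kappa(\lambda)\big(\lambda^{-1/2}\xi-Q^t\big)+\tilde Q,$$

where $(Q^t,\tilde Q)$ is Gaussian and independent of $(\lambda,\xi)$. As $t\to\infty$,

$$\mathbb E\tilde Q^2\to\mathbb Ef^2-\beta^2/J,\qquad \mathbb E\tilde QQ^t\to\mathbb E\big[(f-\beta\zeta/J)(m-X-\zeta/g)\big]=0.$$

By (10), the second moment given $\lambda$ tends to $\mathbb Ef^2+\beta^2(\kappa-1)/J$. This proves (c).

For fixed $t$, the normalized squared norms of the iterates are uniformly integrable, so (a) and (b) hold in mean. Finally, let $t=t_n$ grow slowly, using a diagonal argument over countable dense families of test functions. ∎

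### D. Two determinants

Let $\mathbf P_0$ be the spectral projection of $\mathbf\Lambda$ on $[0,\lambda_0]$, and let $\mathbf P_1=\mathbf I-\mathbf P_0$. Subscripts $0$ and $1$ denote the corresponding blocks. By A5, $\operatorname{tr}\mathbf P_1/n\to\rho$ and $\operatorname{tr}(\mathbf\Lambda\mathbf P_0)/n\to0$.

For $\omega>0$, put

$$\mathbf m'=\mathbf m+\omega\mathbf z',\qquad \mathbf D=\operatorname{diag}d(\mathbf m'),\qquad \mathbf B=\mathbf\Lambda+\mathbf D .$$

Since $d$ is Lipschitz, Taylor's theorem gives

$$\zeta(\mathbf m')+\mathbf D(\mathbf m-\mathbf m')=\zeta(\mathbf m)+\mathbf e,\qquad \|\mathbf e\|^2\le K\omega^4n \tag{13}$$

in mean and w.h.p.

*Lemma 5:* Fix $\varepsilon>0$. As $n\to\infty$ and then $\omega\to0$, in probability and in mean,

$$\frac1n\log\det(\mathbf D^2+\varepsilon)_{00}\to\ell(\varepsilon),\qquad \frac1n\log\det(\mathbf B^2+\varepsilon)\to j(\varepsilon),$$

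where $j(0+)=2\int\log(M(\lambda+g))\,d\mu-2\,\mathbb E\log v$.

*Proof:* We first show that $\mathbf D$ is asymptotically free from $(\mathbf\Lambda,\mathbf P_0)$, although it depends on $\mathbf O$. For deterministic bounded diagonal matrices, this is asymptotic freeness under orthogonal conjugation [17].

We may take $\mathbf O\in SO(n)$. The normalized trace of a fixed word in these matrices is $K/\sqrt n$-Lipschitz in $\mathbf O$ for the Frobenius norm. It therefore deviates from its mean by a fixed amount with probability at most $e^{-cn^2}$ [18, Sec. 4.4]. Bounded diagonal matrices have operator-norm nets of size $e^{O(n)}$. A union bound makes the convergence uniform over all of them.

Polynomial approximation of the logarithm now reduces both limits to Fuglede–Kadison determinants, denoted $\operatorname{Det}$, in free variables $\lambda$ and $d$. We use the following fact.

*If $a_1,a_2$ are bounded, self-adjoint, free and centered, and $\|a_1\|_2\|a_2\|_2\le1$, then $\operatorname{Det}(1-a_1a_2)=1$.*

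To see this, recall that the spectral radius of $a_1a_2$ is $\|a_1\|_2\|a_2\|_2$ ([15, Prop. 4.1], restated in [16, Prop. 2.5]). So the Brown measure $\nu$ of $a_1a_2$ is supported in the closed unit disc. Its moments $\int z^id\nu$, $i\ge1$, vanish by freeness. Hence $\int\log|1-tz|\,d\nu=0$ for $0<t<1$. On the disc, $\sqrt t\,|1-z|\le|1-tz|\le2$. As $t\uparrow1$, the first inequality gives $\int\log|1-z|\,d\nu\le0$, and Fatou's lemma with the second gives the reverse inequality. This integral is $\log\operatorname{Det}(1-a_1a_2)$, which proves the fact.

Since $d=1/v-s$ and $s+g=1/M$,

$$(\lambda+g)^{-1}(\lambda+d)\,v=M(1-ab).$$

The formula for $j(0+)$ follows from (11), the fact above, and the multiplicativity of $\operatorname{Det}$.

The first limit is trivial if $\rho=1$. Otherwise put $\bar\rho=1-\rho$ and $A=d^2+\varepsilon$, and let $P_0=1\{\lambda=0\}$. Choose $t$ with $\mathbb E[t/(A+t)]=\rho$. This $t$ attains the infimum in $\ell(\varepsilon)$. With $V=A/(A+t)$ and $c=t\bar\rho/\rho$,

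$$\big(P_0A+c(1-P_0)\big)(A+t)^{-1}=\bar\rho\Big[1+\frac{(P_0-\bar\rho)(V-\bar\rho)}{\rho\bar\rho}\Big].$$

Both $P_0$ and $V$ take values in $[0,1]$ and have mean $\bar\rho$, so their variances are at most $\rho\bar\rho$. The bracket therefore has determinant one. The first factor on the left is block triangular, with diagonal blocks $A_{00}$ and $c$. The limit is thus $\mathbb E\log(A+t)+\log\bar\rho-\rho\log c=\ell(\varepsilon)$. ∎

### E. The cost of describing $\mathbf m$

In the next two proofs, $o(1)$ refers to letting $n\to\infty$, then the distortion parameter tend to zero, and then $\varepsilon\to0$.

*Lemma 6:* Let $\mathbf u$ be any random vector with $\limsup_n n^{-1}\mathbb E\|\mathbf m-\mathbf u\|^2\le\Delta$. Then, uniformly in $\mathbf u$ as $\Delta\to0$,

$$\liminf_n\frac1n\big[I(\mathbf y;\mathbf u|\mathbf\Lambda)-I(\mathbf x;\mathbf y|\mathbf\Lambda)\big]\ge R_*(\Delta)-\Phi-o(1).$$

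*Proof:* Take $\omega=\Delta^{1/3}$ and $\theta=\Delta/\rho$. Revealing $\mathbf m'$ costs little, because

$$\frac1nI(\mathbf y;\mathbf m'|\mathbf u,\mathbf\Lambda)\le\frac12\log\Big(1+\frac{\mathbb E\|\mathbf m-\mathbf u\|^2}{n\omega^2}\Big)=o(1).$$

We have $h(\mathbf y|\mathbf\Lambda)=I(\mathbf x;\mathbf y|\mathbf\Lambda)+\frac n2\log(2\pi e)$. The Gaussian maximum-entropy bound gives $h(\mathbf y_0|\mathbf\Lambda)\le\frac{n(1-\rho)}2\log(2\pi e)+o(n)$. Therefore

$$\frac1n\big[I(\mathbf y;\mathbf u|\mathbf\Lambda)-I(\mathbf x;\mathbf y|\mathbf\Lambda)\big]\ge\frac\rho2\log(2\pi e)-\frac1nh(\mathbf y_1|\mathbf u,\mathbf m',\mathbf\Lambda)-o(1). \tag{14}$$

The vector $\mathbf c=\mathbf\Lambda\mathbf u+\zeta(\mathbf m')+\mathbf D(\mathbf u-\mathbf m')$ is determined by the conditioning variables. By Lemma 4(b), (13), and $\mathbb E\|\mathbf\Lambda^{1/2}\mathbf P_0\mathbf y\|^2=o(n)$,

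$$\mathbf\Lambda^{1/2}\mathbf P_1\mathbf y-\mathbf c=\mathbf B(\mathbf m-\mathbf u)+\mathbf e',\qquad \mathbb E\|\mathbf e'\|^2\le K\Delta^{4/3}n+o(n).$$

Let $\mathbf S=\mathbf B^2+\varepsilon$, and define

$$Q(\mathbf y_1)=(\mathbf\Lambda^{1/2}\mathbf P_1\mathbf y-\mathbf c)^T\mathbf S^{-1}(\mathbf\Lambda^{1/2}\mathbf P_1\mathbf y-\mathbf c).$$

Since $\mathbf S=[\mathbf B,\sqrt\varepsilon\,\mathbf I][\mathbf B,\sqrt\varepsilon\,\mathbf I]^T$, we have $Q\le\|\mathbf m-\mathbf u\|^2+\|\mathbf e'\|^2/\varepsilon$. Thus $\mathbb EQ/(n\theta)\le\rho+o(1)$.

Bound the conditional entropy by the cross-entropy with the density proportional to $e^{-Q/2\theta}$. Because $Q\ge0$, completing the square gives

$$\frac1nh(\mathbf y_1|\mathbf u,\mathbf m',\mathbf\Lambda)\le\frac\rho2\log(2\pi e\theta)-\frac1{2n}\mathbb E\log\big[\det\mathbf\Lambda_{11}\det(\mathbf S^{-1})_{11}\big]+o(1).$$

Jacobi's identity gives $\det(\mathbf S^{-1})_{11}=\det\mathbf S_{00}/\det\mathbf S$. Also, $\mathbf S_{00}$ differs from $(\mathbf D^2+\varepsilon)_{00}$ by $o(\sqrt n)$ in Frobenius norm. By Lemma 5, the right side of (14) is at least

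$$-\frac\rho2\log\theta+\frac12\int_{\lambda>0}\log\lambda\,d\mu+\frac{\ell(0)-j(0+)}2-o(1).$$

By (7), this equals $R_*(\Delta)-\Phi-o(1)$. ∎

*Lemma 7:* As $\Delta\to0$, there are codebooks depending only on $\mathbf\Lambda$, of rate $R_*(\Delta)+o(1)$, whose nearest codeword $\hat{\mathbf m}$ satisfies $\limsup_nn^{-1}\mathbb E\|\mathbf m-\hat{\mathbf m}\|^2\le\Delta$.

*Proof:* Fix $\varepsilon\in(0,1)$ and a small $\theta$, and take $\omega=\theta^{1/3}$. The description is the pair $(\mathbf u,\mathbf m')$, where $\mathbf u=\mathbf m+\sqrt\theta\,\mathbf z$. Define

$$\mathbf f=\zeta(\mathbf m')+\mathbf D(\mathbf u-\mathbf m'),\qquad \mathbf\Sigma=\theta(\mathbf D^2+\varepsilon),\qquad \mathbf C=J\kappa(\mathbf\Lambda).$$

Both $\mathbf f$ and $\mathbf\Sigma$ are functions of the description alone. By (13), w.h.p.,

$$\mathbf f=\zeta(\mathbf m)+\sqrt\theta\,\mathbf D\mathbf z+\mathbf e,\qquad \|\mathbf e\|^2\le K\theta^{4/3}n. \tag{15}$$

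By Lemma 4(c), in probability,

$$\frac1n\|\zeta(\mathbf m)\|^2\to J,\qquad\frac1n\|\zeta(\mathbf m)_0\|^2\to0,\qquad \frac1n\zeta(\mathbf m)_1^T\mathbf C_{11}^{-1}\zeta(\mathbf m)_1\to\rho . \tag{16}$$

*Distortion.* Let $\mathbf A=(\mathbf D^2+\varepsilon)_{00}$ and $\mathbf\Pi=\mathbf D\mathbf P_0\mathbf A^{-1}\mathbf P_0\mathbf D$. Then $0\preceq\mathbf\Pi\preceq\mathbf I$, and $\mathbf\Pi$ is independent of $\mathbf z$. Decode by $\hat{\mathbf m}=\mathbf u-\mathbf D\mathbf P_0\mathbf A^{-1}\mathbf f_0$, so that

$$\hat{\mathbf m}-\mathbf m=\sqrt\theta\,(\mathbf I-\mathbf\Pi)\mathbf z-\mathbf D\mathbf P_0\mathbf A^{-1}\big(\zeta(\mathbf m)+\mathbf e\big)_0 .$$

The last term has squared norm at most $K\theta^{4/3}n/\varepsilon$ w.h.p. For the first term,

$$\operatorname{tr}(\mathbf I-\mathbf\Pi)^2\le\operatorname{tr}(\mathbf I-\mathbf\Pi)=\operatorname{tr}\mathbf P_1+\varepsilon\operatorname{tr}\mathbf A^{-1}.$$

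Since $x\le2\log(1+x)$ on $[0,1]$, we have $\varepsilon\operatorname{tr}\mathbf A^{-1}\le2\log[\det(\mathbf A+\varepsilon)/\det\mathbf A]$. After division by $n$, this bound tends to $2(\ell(2\varepsilon)-\ell(\varepsilon))=o(1)$ by Lemma 5. Hence $\|\hat{\mathbf m}-\mathbf m\|^2\le n\theta(\rho+o(1))$ w.h.p.

*Rate.* Use the reference density

$$q_{\mathbf\Lambda}(\mathbf u,\mathbf m')=L\cdot\mathcal N(\mathbf m'-\mathbf u;\omega^2\mathbf I)\prod_ip(u_i),\qquad L=\frac{\mathcal N(\mathbf f;\mathbf C+\mathbf\Sigma)}{\mathcal N^*(\mathbf f;\mathbf\Sigma)}.$$

Its expected mass is at most one, by Lemma 1. Since $\theta/\omega^2\to0$, Lemma 4(a) gives, w.h.p.,

$$\frac1n\log\frac{dP}{dq_{\mathbf\Lambda}}=h(m)-\frac12\log(2\pi e\theta)-\frac1n\log L+o(1). \tag{17}$$

We bound the three factors of $L$ in turn.

First, $\varepsilon\theta\le\Sigma_{ii}\le K\theta$, so

$$-\frac2n\log\mathcal N^*(\mathbf f;\mathbf\Sigma)\ge\inf_{t>0}\Big\{\log\big(2\pi(t+\varepsilon\theta)\big)+\frac{\|\mathbf f\|^2/n}{t+K\theta}\Big\}=\log(2\pi eJ)-o(1).$$

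Indeed, the expression in braces diverges uniformly on $t\le\sqrt\theta$, and the shifts of $t$ are negligible for $t>\sqrt\theta$.

Second, Fischer's inequality, Lemma 5 and $\operatorname{tr}\mathbf C_{00}=o(n)$ give

$$\frac1n\log\det(\mathbf C+\mathbf\Sigma)\le\int_{\lambda>0}\log(J\kappa)\,d\mu+(1-\rho)\log\theta+\ell(0)+o(1).$$

Third, the Cauchy–Schwarz inequality for the form $\mathbf\Sigma$ gives

$$\mathbf C+\mathbf\Sigma\succeq(1-\sqrt\theta)\,\mathbf\Sigma_{00}\oplus(\mathbf C_{11}-K\sqrt\theta).$$

The block $\mathbf C_{11}$ is bounded below by a positive constant. By (15) and (16), w.h.p.,

$$\frac1n\mathbf f^T(\mathbf C+\mathbf\Sigma)^{-1}\mathbf f\le\frac1n\mathbf z^T\mathbf\Pi\mathbf z+\rho+o(1)\le1+o(1),$$

because $\operatorname{tr}\mathbf\Pi\le\operatorname{tr}\mathbf P_0$.

Substituting these bounds into (17) and using (8), the normalized log-density is at most $\Gamma-\frac\rho2\log\theta+o(1)$ w.h.p. Lemma 2, with $\theta=\Delta/(\rho+o(1))$, completes the proof. ∎

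Apply Lemma 6 to the codeword of Lemma 7. Its mutual information with $\mathbf y$ is at most the logarithm of the codebook size. Letting $\Delta\to0$, we obtain, for every stable fixed point,

$$\limsup_n n^{-1}I(\mathbf x;\mathbf y|\mathbf\Lambda)\le\Phi. \tag{18}$$

### F. Proofs of Theorems 2–4

*Lemma 8:* Assume also A6, and let $\mathbf m^*=\mathbb E[\mathbf x|\mathbf y,\mathbf\Lambda]$. Then $\mathbb E\|\mathbf m-\mathbf m^*\|^2=o(n)$.

*Proof:* Let $W$ be the index of $\hat{\mathbf m}$ in Lemma 7. Then

$$I(\mathbf x;W|\mathbf y,\mathbf\Lambda)\le H(W|\mathbf\Lambda)-I(\mathbf y;\hat{\mathbf m}|\mathbf\Lambda).$$

By Lemmas 6 and 7 and A6, the right side is $o(n)$ if $\Delta=\Delta_n\to0$ slowly enough. By A6 again, $\mathbb E[\mathbf x|\mathbf y,\mathbf\Lambda,W]$ has normalized error $M+o(1)$.

Both $\mathbf m^*$ and $\hat{\mathbf m}$ are functions of $(\mathbf y,\mathbf\Lambda,W)$ with the same limiting error $M$. By the Pythagorean identity, both are within $o(n)$ of that conditional mean in expected squared norm. Since $\mathbb E\|\mathbf m-\hat{\mathbf m}\|^2=o(n)$, the claim follows. ∎

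We may now take $\mathbf m=\mathbf m^*$ in Lemmas 4–7. Every code then satisfies

$$n^{-1}\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2=M+n^{-1}\mathbb E\|\mathbf m-\hat{\mathbf x}\|^2+o(1). \tag{19}$$

*Proof of Theorem 4:* Achievability follows from Lemma 7 and (19). For the converse, apply Lemma 6 with $\mathbf u=\hat{\mathbf x}$, using (19), A6 and $I(\mathbf y;\hat{\mathbf x}|\mathbf\Lambda)\le nR$. ∎

*Proof of Theorem 3:* The original measurements can be simulated from the enhanced ones by scaling and adding noise. The information in $\mathbf\Lambda$ beyond $T(\mathbf\Lambda)$ acts only as common randomness. It therefore suffices to treat the enhanced problem. We drop the subscript $T$, so that $\rho=1$.

Consider rate-$R$ codes of limiting distortion at most $D$, and let $\mathbf u=\mathbf m+\sqrt\theta\,\mathbf z$. Then

$$nR\ge I(\mathbf y;\mathbf u|\mathbf\Lambda)-I(\mathbf y;\mathbf u|\hat{\mathbf x},\mathbf\Lambda).$$

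Let $n\to\infty$ and then $\theta\to0$. By Lemma 6, A6 and (8),

$$\frac1nI(\mathbf y;\mathbf u|\mathbf\Lambda)\ge h(m)-\frac12\log(2\pi e\theta)+\frac12\int\log\kappa\,d\mu-o(1).$$

Let $(u,\hat x)$ be a uniformly chosen coordinate of $(\mathbf u,\hat{\mathbf x})$. Subadditivity of entropy gives

$$\frac1nI(\mathbf y;\mathbf u|\hat{\mathbf x},\mathbf\Lambda)\le h(u|\hat x)-\frac12\log(2\pi e\theta).$$

Also, $h(u)\le-\mathbb E\log p(u)=h(m)+o(1)$. Hence

$$R\ge I(u;\hat x)+\frac12\int\log\kappa\,d\mu-o(1).$$

Couple $m$ to $u$ so that $\mathbb E(m-u)^2=o(1)$ and $m$–$u$–$\hat x$ is a Markov chain. By (19) and data processing, $I(u;\hat x)\ge R_m(D-M+o(1))$. The continuity of $R_m$ on $(0,\infty)$ gives (6). ∎

*Proof of Theorem 2:* The variable $\zeta$ is a nonconstant analytic function of $r$, so it has no atoms. Thus $I(m;U)<\infty$ forces $\tau<1$.

We may assume that $U$ is finite-valued, with a kernel that is Lipschitz in $m$ and bounded below. To see this, quantize $(\mathbb E[m|U],\mathbb E[\zeta|U])$, which does not increase the mutual information, and then approximate the resulting kernel in $L^1$. The quantities $\tau$, $c_U$ and $D_U$ converge in both steps, and the mutual information converges in the second.

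Draw the $U_i$ independently from this kernel, with inputs $m_i$. Lemma 4(c), for continuous $\psi$, extends to functions of $(m_i,U_i)$. Their conditional means given $\mathbf m$ are Lipschitz. Their centered parts are bounded and conditionally independent, so their contribution concentrates at $n^{-1}\operatorname{tr}(\psi(\mathbf\Lambda)\mathbf V)$, where $\mathbf V$ is the diagonal matrix of conditional covariances. This trace factorizes in the limit, by the freeness shown in Lemma 5.

Let $\mathbf f$ and $\bar{\mathbf m}$ have entries $\mathbb E[\zeta|U=U_i]$ and $\mathbb E[m|U=U_i]$. If $\tau=0$, use the reference law $P_U^{\otimes n}$ and the estimate $\bar{\mathbf m}$. Otherwise put $C(\lambda)=\tau J(1-\tau+\tau\kappa(\lambda))$. The extension of Lemma 4(c) gives

$$\frac1n\mathbf f^T\psi(\mathbf\Lambda)\mathbf f\to\int\psi\, C\,d\mu,\qquad \frac1n(\mathbf m-\bar{\mathbf m})^T\psi(\mathbf\Lambda)\mathbf f\to\tau c_U\int\psi\,(\kappa-1)\,d\mu. \tag{20}$$

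Take $q_{\mathbf\Lambda}=L\cdot P_U^{\otimes n}$ with $L=\mathcal N(\mathbf f;C(\mathbf\Lambda))/\mathcal N^*(\mathbf f;0)$. By Lemma 1, its expected mass is at most one. By (20), $n^{-1}\log L\to-\frac12\int\log(1-\tau+\tau\kappa)\,d\mu$. Lemma 2 therefore gives the rate in (5).

Decode by $\bar{\mathbf m}+\psi(\mathbf\Lambda)\mathbf f$, with $\psi=\tau c_U(\kappa-1)/C$. Expanding the squared error and using (19) and (20) gives the distortion $D_U$.

For the strict inequality, take the channel that attains $R_m(D-M)$. It has the form $P(du|m)\propto e^{-\beta(m-u)^2}P_U(du)$, with $\beta>0$ and $P_U$ nondegenerate [5], [20]. Hence $\mathbb E[\tanh U|r]$ is strictly increasing in $r$. Integration by parts gives $\mathbb E[\zeta\tanh U]>0$, so $\tau>0$. If $\mu$ is not a point mass, Jensen's inequality shows that the integral in (5) is strictly negative. ∎

### G. Proof of Proposition 1

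For any extra observation $\mathbf y'$ of $\mathbf x$, the chain rule gives

$$I(\mathbf x;\mathbf y'|\mathbf y,\mathbf\Lambda)\le I(\mathbf x;W|\mathbf y,\mathbf\Lambda)+I(\mathbf x;\mathbf y'|\mathbf y,\mathbf\Lambda,W). \tag{21}$$

Let $W$ be as in A6, and write $M_W=n^{-1}\mathrm{mmse}(\mathbf x|\mathbf y,\mathbf\Lambda,W)$.

*Case (i).* We use an area argument, as in [13]. Since $F(0)>0$, the smallest fixed point is stable, so (18) applies to it.

Observing $\mathbf y'=\sqrt\epsilon\,\mathbf x+\mathbf z$ in addition to $\mathbf y$ shifts the spectrum by $\epsilon$. Let $i_n(\epsilon)$ and $M_n(\epsilon)$ be the normalized mutual information and MMSE of the shifted problem. Let $M(\epsilon)$ and $\Phi(\epsilon)$ be its scalar quantities at $s(\epsilon)$.

Bayes VAMP started from zero attains MSE $M_X(u_t)$, where $u_0=0$ and $u_{t+1}=F(u_t)$. This is the state evolution of [9], and it also follows from Lemma 3 and (10). Since $u_t$ increases to the smallest fixed point, $\limsup_nM_n(\epsilon)\le M(\epsilon)$.

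The function

$$I_X(u)+\frac12\int\log\frac{\lambda+\epsilon+g}{u+g}\,d\mu$$

is stationary in $(u,g)$ at the fixed point, where it equals $\Phi(\epsilon)$. Both coordinates of that point are continuous and monotone in $\epsilon$. The chain rule for continuous functions of bounded variation therefore gives $\Phi'(\epsilon)=M(\epsilon)/2$.

Moreover, $E\le s(E)\le E+\lambda_{\max}$, so $\Phi(E)-I_X(E)\to0$ as $E\to\infty$. The I-MMSE relation [22] and the bound $i_n(E)\ge I_X(E)$ yield

$$\liminf_ni_n(\epsilon)\ge I_X(E)-\frac12\int_\epsilon^EM(t)\,dt\;\longrightarrow\;\Phi(\epsilon)\qquad(E\to\infty).$$

Together with (18), this shows that $i_n(0)\to\Phi(0)$.

The last term of (21) is at most $n\epsilon M_W/2$. Hence $\liminf M_W\ge2(\Phi(\epsilon)-\Phi(0))/\epsilon$, which tends to $M$ as $\epsilon\downarrow0$. Since also $M_W\le M_n(0)\le M+o(1)$, A6 holds.

*Case (ii).* Under these hypotheses, Theorem 1 of [12] states that the normalized mutual information converges to $\min_z\Psi(\delta,z)$ for every $\delta$. It also states that the normalized MMSE converges to the minimizer at every $\delta$ where the minimizer is continuous. Uniqueness gives continuity at our $\delta$.

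The first- and second-order conditions at the minimizer are $M=M_X(s)$ and $s^2\mathbb Ev^2\le\delta$. The Marchenko–Pastur equation $1/G=g+\delta\gamma/(1+\gamma G)$ then gives $G(g)=M$, so $s=F(s)$. Differentiating that equation gives $\int a^2d\mu=s^2M^2/(\delta-s^2M^2)$. Thus

$$F'(s)=\frac{s^2\mathbb Ev^2-s^2M^2}{\delta-s^2M^2}\le1 .$$

By (9), $\Psi(\delta,M)=\Phi$.

Finally, let $\mathbf y'$ consist of $\lfloor\epsilon n\rfloor$ further independent Gaussian measurements, together with their sensing vectors. The last term of (21) is at most $\frac{n\epsilon}2\log(1+\gamma M_W)$. By uniqueness of the minimizer and the envelope theorem, $\min_z\Psi(\cdot,z)$ has derivative $\frac12\log(1+\gamma M)$ at $\delta$. Divide (21) by $n\epsilon$, and let $n\to\infty$ and then $\epsilon\downarrow0$. This gives $\liminf M_W\ge M$. The matching upper bound holds because side information cannot increase the MMSE. ∎
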